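# A Quadratic Computational Barrier for Learning Fairness Metrics from Bradley–Terry Triplets

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness is a promise to every person, so the similarity metric behind it must be accurate on rare individuals as well as common ones. Olson, Zhang, Deng and Sur (2026) learn a low-rank Mahalanobis metric from random Bradley–Terry triplet queries, under an anti-concentration condition whose constant is treated as fixed. This constant is small when some features vary only within a minority. We determine the best possible dependence on its mean-square version $\gamma$, up to powers of the dimension. On every population, $1/\gamma$ queries are necessary and sufficient. However, unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time algorithms need $1/\gamma^2$ queries in the worst case, even to estimate one distance in a rank-one metric. This bound is tight: spectral initialization followed by local refinement succeeds with $1/\gamma^2$ queries on every population, and then attains the statistical rate. The lower bound comes from a construction of phase retrieval problems that are NP-hard although their measurements determine every signal stably.

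## 1 Introduction

Automated decisions in medicine, lending and hiring apply to people who may look very different from the average record in the training data. Guarantees stated for large groups say little about these people. Individual fairness (Dwork et al., 2012) covers them by bounding the difference between any two outcomes in terms of a task-specific distance between the two individuals. That distance usually has to be learned from human judgments.

Olson et al. (2026) learn it by showing an expert three individuals and asking which of the last two is closer to the first. They model the distance as a low-rank Mahalanobis metric and query a constant fraction of all triplets among $n$ individuals. After a spectral initialization, $T$ steps of gradient descent give error $O(e^{-T}+1/n)$. Their analysis assumes that no low-rank change to the metric is nearly invisible to a random triplet (Condition 5 of their Assumption 1). The strength of this condition is absorbed into the constants.

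For fairness, its strength matters. Suppose that some clinical measurements are recorded only for patients with a rare disease, who make up a fraction $\alpha$ of the population. A triplet containing one such patient reveals how far that patient is from the majority, but it need not reveal the direction. Triplets containing two such patients compare directions, but only about an $\alpha^2$ fraction of triplets are of this kind.

Low rank offers a way around this difficulty. For a rank-one metric, the distances to the majority are magnitudes of linear measurements, so recovering the metric from them is phase retrieval. When those magnitudes determine the metric, about $1/\alpha$ queries suffice. We show that efficient algorithms cannot obtain this saving in general. On some populations they must wait for queries that contain two members of the minority.

**Summary of Main Contributions.** We work in the model of Bradley and Terry (1952), in which the response to a triplet $t=(i,j,k)$ satisfies

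$$
\Pr[y_t=1]=1-\Pr[y_t=-1]=\frac{e^{d^2(x_i,x_j)}}{e^{d^2(x_i,x_j)}+e^{d^2(x_i,x_k)}}. \tag{1}
$$

Let $m$ be the expected number of queries and let $\gamma$ be the low-rank anti-concentration constant of Definition 1. Ignoring powers of the dimension, we prove the following.

1. The minimax error on every population is $1/\sqrt{\gamma m}$ (Theorem 2). Unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time algorithms cannot guarantee error below $1/(\gamma\sqrt m)$ (Theorem 1).
2. Error $1/(\gamma\sqrt m)$ is always attainable in polynomial time. Once the nonzero eigenvalues of the metric exceed this level, local refinement improves the error to $1/\sqrt{\gamma m}$ (Theorem 3).
3. Phase retrieval is NP-hard under randomized reductions even for measurements that are injective and uniformly stable (Theorem 4 and Corollary 1).
4. For a minority with features of its own, $\gamma$ has order $\alpha^2$ if those features lie on a suitable quadric, and order $\alpha$ otherwise (Theorem 5).

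Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm and Section 5 states the main theorems. Section 6 treats populations with a minority, and Section 7 discusses limitations. All proofs are in the appendices.

## 2 Related Work

**Individual Fairness.** Dwork et al. (2012) take the metric as given. Ilvento (2020) approximates it using comparisons and numerical judgments, and Mukherjee et al. (2020) learn Mahalanobis fairness metrics from other forms of feedback. Rothblum and Yona (2018) show under cryptographic assumptions that learning a perfectly fair and accurate predictor can be hard when the metric is known. Our lower bound concerns the earlier step of estimating the metric.

**Metric Learning.** The closest work is Olson et al. (2026), whose response model and sampling scheme we use. They give upper bounds only. Jain, Jamieson and Nowak (2016) and Jain, Mason and Nowak (2017) bound the prediction error of empirical risk minimization on triplets and convert it into recovery error. Our Lemma 1(a) is a version of their conversion. Later work treats kernel metrics (Tatli et al., 2025) and triplets chosen by the learner (Kumar and Dasgupta, 2024). To our knowledge, no gap between statistical and polynomial-time rates has been published for model (1).

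**Phase Retrieval and Nonconvex Optimization.** Balan, Casazza and Edidin (2006) characterize the real measurement vectors whose magnitudes determine every signal up to sign. Gaussian measurements can be inverted by semidefinite programming (Candès, Strohmer and Voroninski, 2013) or by spectrally initialized gradient descent (Ma et al., 2020). Fickus et al. (2014) prove NP-hardness for $p+1$ measurements in dimension $p$, which determine almost every signal but not every signal. A minimax gap requires hard measurements that determine all signals stably, and we know of no earlier construction of these. Our refinement step is a variant of the Gauss–Newton methods used in matrix recovery (Zilber and Nadler, 2022).

**Computational Lower Bounds.** Zhang, Wainwright and Jordan (2014) derive a gap for sparse linear regression from a worst-case complexity assumption. Their gap is governed by a restricted eigenvalue, and it is the nearest precedent for the form of Theorem 1. Our construction uses the principle that low-rank moment matrices come from a few points. This principle underlies the flat extension theorem of Curto and Fialkow (1996), and related ideas appear in hardness proofs over finite fields, such as that of Khot and Saket (2014). We prove a version that tolerates errors, and we enforce the moment constraints using only magnitudes that can be written down without knowing a solution.

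## 3 Problem Set-Up

A *population* is a list $X=(x_1,\dots,x_n)$ of points in the unit ball of $\mathbb R^p$. We assume only that the points affinely span $\mathbb R^p$ and that $n\ge 2p+1$. Let $\Sigma=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$, and let $\nu>0$ be its smallest eigenvalue.

Let $\overline S$ be the set of ordered triplets of distinct indices. Each triplet enters the query set $S$ independently with probability $s$, and we write $m=s|\overline S|$. The responses are independent and follow (1) with $d=d_{K_\star}$, where $d_K^2(x,x')=(x-x')^\top K(x-x')$. The log-odds of $y_t=1$ are therefore $\langle M_t,K_\star\rangle=\operatorname{Tr}(M_tK_\star)$, where

$$
M_t=(x_i-x_j)(x_i-x_j)^\top-(x_i-x_k)(x_i-x_k)^\top .
$$

As is common for fairness metrics, we assume that distances are at most one. Let $\mathcal P$ be the polytope of symmetric matrices $K$ with $0\le (x_i-x_j)^\top K(x_i-x_j)\le1$ for all $i,j$. The true matrix belongs to

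$$
\mathcal K_r=\{K\in\mathcal P: K\succeq0,\ \operatorname{rank}K\le r\}.
$$

The negative log-likelihood is $L(K)=\sum_{t\in S}\log\big(1+e^{-y_t\langle M_t,K\rangle}\big)$.

A difference of two matrices in $\mathcal K_r$ lies in the closed cone $\mathcal C_r$ of symmetric matrices with at most $r$ positive and at most $r$ negative eigenvalues.

**Definition 1.** For a symmetric matrix $\Delta$, let $\|\Delta\|_X^2=|\overline S|^{-1}\sum_{t\in\overline S}\langle M_t,\Delta\rangle^2$. The *anti-concentration constant* of $X$ at rank $r$ is

$$
\gamma_r=\min\{\|\Delta\|_X^2:\Delta\in\mathcal C_r,\ \|\Delta\|_{\mathrm F}=1\}.
$$

The constants $\gamma_r$ are nonincreasing in $r$, and $\gamma_p$ involves no rank restriction. Condition 5 of Olson et al. bounds $\mathbb E|\langle M_t,\Delta\rangle|/\|\Delta\|_{\mathrm F}$ from below over symmetric matrices of rank $r$. Definition 1 is its mean-square analogue for differences of candidate metrics.

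We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Unless stated otherwise, $\lesssim$ hides an absolute constant. The *leading eigenspace* of a symmetric matrix is spanned by $r$ eigenvectors whose eigenvalues are largest in absolute value. Inputs to algorithms are rational, and we treat eigendecompositions as exact.

## 4 Algorithm

The algorithm that matches our lower bound follows the two-step plan of Olson et al. We change both steps so that they remain effective when $\gamma_r$ is small.

> **Algorithm 1.** Inputs: population $X$, queries and responses, rank $r$, and time $T$.
>
> 1. Find $K_0\in\mathcal P$ with $L(K_0)\le\min_{\mathcal P}L+1$.
> 2. Let $U$ be the image under $\Sigma^{-1/2}$ of the leading eigenspace of $\Sigma^{1/2}K_0\Sigma^{1/2}$.
> 3. For $\ell=0,\dots,T-1$:
>    - Let $U_\ell$ be the leading eigenspace of $K_\ell$.
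>    - Let $\mathcal T_\ell$ be the space of symmetric matrices whose quadratic form vanishes on $(U+U_\ell)^\perp$.
>    - Let $K_{\ell+1}$ minimize $\|K-K_0\|_X$ over $K\in\mathcal T_\ell$.
> 4. Return $K_T$.

### 4.1 Initialization Step

Line 1 ignores the rank. It minimizes a convex function over a rational polytope, which takes polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver, 1988). Line 2 is a generalized eigenvector computation, as in Olson et al. It produces a subspace that is accurate after the features are whitened.

### 4.2 Refinement Step

Each iteration solves a linear least-squares problem. The subspace $U_\ell$ improves in Euclidean norm, while $U$ is retained for its accuracy in the whitened norm. The distance from $K_\star$ to $\mathcal T_\ell$ is controlled by the product of these two errors. If a metric of rank at most $r$ is wanted, the output can be replaced by the nearest positive semidefinite matrix of that rank. This at most doubles its Frobenius error.

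## 5 Theoretical Results

Our main result is a lower bound for all polynomial-time algorithms.

**Theorem 1.** *Fix an integer $r\ge1$ and rational numbers $\beta\in(0,1]$ and $\delta>0$. Let $s=s(n)\in(0,1]$ be rational and computable in time polynomial in $n$. Put*

$$
\gamma=n^{-\beta},\qquad \theta=\min\Big\{\frac1{10},\ \frac{n^{-\delta}}{\gamma\sqrt m}\Big\}.
$$

*Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm has the following guarantee for all large $n$. For every population with $p\le n^\delta$ and $\gamma_r\ge\gamma$, and every $K_\star\in\mathcal K_1$ with $\|K_\star\|\ge\theta$, its output is within $\theta$ of $d_{K_\star}^2(x_1,x_2)$ with probability at least $0.9$.*

The algorithm is asked for a single number, so the theorem also rules out estimating $K_\star$ to Frobenius error $\theta/4$. The dimension has to grow, since exhaustive search is efficient for fixed $p$. It may grow as any small power of $n$, which is within the range $p^4=o(n)$ considered by Olson et al.

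The next theorem shows that the obstacle is computational, since the global maximizer of the likelihood does much better.

**Theorem 2.** *For every population and every $K_\star\in\mathcal K_r$, a minimizer $\widehat K$ of $L$ over $\mathcal K_r$ satisfies*

$$
\|\widehat K-K_\star\|_{\mathrm F}\lesssim \frac{p}{\sqrt{\gamma_r m}}
$$

*with probability at least $0.99$. Conversely, for every population and every estimator, there is a $K_\star\in\mathcal K_r$ for which the Frobenius error is at least $\min\{1/8,\,1/(4\sqrt{\gamma_rm})\}$ with probability at least $0.4$.*

The exponent in Theorem 1 cannot be increased. The reason is that triplet designs always satisfy $\gamma_p\gtrsim\gamma_1^2$ (Lemma 1). Dropping the rank constraint can therefore at worst square the anti-concentration constant.

**Theorem 3.** *There is an absolute constant $C$ such that, for every population and every $K_\star\in\mathcal K_r$, Algorithm 1 satisfies the following with probability at least $0.99$.*

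*(a) The initial estimate obeys*

$$
\|K_0-K_\star\|_{\mathrm F}\lesssim\frac p{\sqrt{\gamma_pm}}\lesssim\frac{p}{\gamma_r\sqrt m}.
$$

*(b) If the $r$-th largest eigenvalue $\lambda$ of $K_\star$ is at least $Cp/(\gamma_{3r}\sqrt m)$, then*

$$
\|K_T-K_\star\|_{\mathrm F}\lesssim 2^{-T}\lambda+\frac p{\sqrt{\gamma_{3r}m}}.
$$

The table summarizes the worst case over populations with $\gamma_r\ge\gamma=n^{-\beta}$ and $p\le n^\delta$. Errors are capped at a constant, and every entry is tight up to a factor $n^{O(\delta)}$. The last row assumes $\mathsf{NP}\ne\mathsf{RP}$.

| | Error | Queries for small constant error | Error when $s$ is constant and $\gamma=1/n$ |
|---|---|---|---|
| Any estimator | $1/\sqrt{\gamma m}$ | $1/\gamma$ | $1/n$ |
| Polynomial time | $1/(\gamma\sqrt m)$ | $1/\gamma^2$ | $1/\sqrt n$ |

The requirement on $\lambda$ in Theorem 3(b) is also tight. If $m\ge\gamma^{-2}$ and $\delta<\beta/4$, then $p/\sqrt{\gamma m}=o(\theta)$. Theorem 1 with $r=3$ then shows that no efficient algorithm achieves this error under the weaker requirement $\lambda\ge n^{-\delta}/(\gamma\sqrt m)$, even at rank one. Lemma 1 also gives $\gamma_p\gtrsim\gamma_1/n$, so $\beta\le1$ is the whole range in which a quadratic gap is possible.

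Theorem 1 rests on the following construction. We encode truth assignments as vectors $w\in\{\pm1\}^N$ and write $w_A=\prod_{i\in A}w_i$. Index the coordinates of $\mathbb R^p$ by the sets $A\subseteq[N]$ with $|A|\le8r$, and put $a(w)=(w_A)_A$.

**Theorem 4.** *For every $r\ge1$ there are an integer $C_r$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\Phi$ on $N$ variables, the algorithm outputs a list $V\subset\mathbb Q^p$ of vectors of norm at most $2$, which includes the standard basis, and numbers $b_v\in\{1,2\}$ for $v\in V$, such that:*

*(a) If $w$ satisfies $\Phi$, then $|\langle v,a(w)\rangle|=b_v$ for all $v\in V$.*

*(b) If $\Phi$ has at most one satisfying assignment, then every symmetric matrix $\Delta$ of rank at most $2r$ satisfies*

$$
\|\Delta\|_{\max}\le C_r\max_{v\in V}|v^\top\Delta v|.
$$

To prove Theorem 1, we use the vectors in $V$ as the features of a minority and take $K_\star$ proportional to $a(w)a(w)^\top$. Part (b) bounds $\gamma_r$ from below. Part (a) lets us answer every query containing at most one minority member without knowing $w$. The other queries are too rare to be distinguished from coin flips, so a successful learner would reveal $w$.

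The construction has two further consequences.

**Corollary 1.** *Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm recovers a vector up to sign from the magnitudes of its inner products with a given list $V$. This holds even when the vectors in $V$ have norm at most $2$ and, for an absolute constant $C_1$,*

$$
\|zz^\top-z'z'^\top\|_{\max}\le C_1\max_{v\in V}\big|\langle v,z\rangle^2-\langle v,z'\rangle^2\big|\qquad\text{for all }z,z'\in\mathbb R^p .
$$

**Corollary 2.** *For fixed $r\ge1$ and $\delta\in(0,1)$, it is NP-hard to distinguish populations with $\gamma_r\ge1/n$ from those with $\gamma_r\le n^{-2+\delta}$.*

Thus checking the anti-concentration condition meets the same quadratic barrier. By Lemma 1, computing $\nu$ does distinguish $\gamma_r\ge1/n$ from $\gamma_r\le c/n^2$ for a small constant $c$.

## 6 Examples

We now compute $\gamma_r$ for the kind of population described in the Introduction. Write the features as $(u,v)\in\mathbb R^{p-q}\times\mathbb R^q$, where $q\ge1$. Fix a finite set $P$ of majority types $(u,0)$ whose $u$-parts affinely span $\mathbb R^{p-q}$. Fix also a finite set $Q$ of minority types $(u,v)$ whose $v$-parts span $\mathbb R^q$.

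Consider populations in which the types of $P$ occur equally often, at least twice each, and the types of $Q$ occur equally often. Let $\alpha\in(0,1/2]$ be the fraction of minority individuals.

**Theorem 5.** *If some nonzero $q\times q$ matrix $B\in\mathcal C_r$ satisfies $v^\top Bv=0$ for every $(u,v)\in Q$, then $\gamma_r\asymp\alpha^2$. Otherwise $\gamma_r\asymp\alpha$. The implied constants depend only on $P$, $Q$ and $r$.*

**Rare Categories.** Suppose that $v$ is the one-hot encoding of $q\ge2$ rare categories. Then $v_1v_2=0$ for everyone, so $\gamma_r\asymp\alpha^2$ at every rank. In this case low rank does not improve the minimax dependence on $\alpha$, even with unlimited computation.

**Rank One.** The quadratic forms in $\mathcal C_1$ are the products of two linear forms. Hence $\gamma_1\asymp\alpha$ exactly when the vectors $v$ are not covered by two hyperplanes through the origin. This is the criterion of Balan et al. (2006). It requires at least $2q-1$ minority types, and any $2q-1$ in general linear position suffice.

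**A Constant Sampling Rate.** Let $s$ and $p$ be fixed, as in Olson et al. By Theorems 2 and 5, the minimax error has order $n^{-3/2}$ when $\alpha$ is constant. When the minority has a bounded number of members, the error has order $1/n$ if the quadric in Theorem 5 does not exist, and order $1/\sqrt n$ if it does.

## 7 Discussion

The low-rank anti-concentration constant determines how much random triplets reveal about a metric. In the worst case, efficient algorithms can use only its square. The difficulty lies in initialization: as soon as a convex program finds a starting point, local refinement reaches the statistical rate. This suggests that an elicitation study should deliberately include queries that compare members of a small group with each other.

Our hardness result is a worst-case statement about populations. It does not apply when the constants in the assumptions of Olson et al. are held fixed. We have not optimized the powers of $p$, and we have assumed bounded features and distances. Finding the exact dependence on $p$, and the size of the gap when distances are large, are natural next questions.

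## References

R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 2006.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 1952.

E. J. Candès, T. Strohmer and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Communications on Pure and Applied Mathematics*, 2013.

R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 1996.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang. Phase retrieval from very few measurements. *Linear Algebra and its Applications*, 2014.

M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

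C. Ilvento. Metric learning for individual fairness. *FORC*, 2020. arXiv:1906.00250.

L. Jain, K. Jamieson and R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.

L. Jain, B. Mason and R. Nowak. Learning low-dimensional metrics. arXiv:1709.06171, 2017.

S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *FOCS*, 2014.

A. Kumar and S. Dasgupta. Learning smooth distance functions via queries. arXiv:2412.01290, 2024.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 2020.

D. Mukherjee, M. Yurochkin, M. Banerjee and Y. Sun. Two simple ways to learn individual fairness metrics from data. *ICML*, 2020.

C. Olson, L. Zhang, Z. Deng and P. Sur. Operationalizing individual fairness via gradient descent and Bradley–Terry models. arXiv:2605.23145, 2026.

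G. N. Rothblum and G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.

G. Tatli, Y. Chen, B. Mason, R. Nowak and R. K. Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

P. Zilber and B. Nadler. GNMR: A provable one-line algorithm for low rank matrix recovery. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Organization of the Appendices

Appendix B proves the theorems and corollaries. The proof of Theorem 1 uses Theorem 4, whose proof is self-contained. Appendix C contains the two lemmas behind the upper bounds, and Appendix D contains two elementary estimates.

## B Proofs of Main Theorems

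### B.1 Proof of Theorem 1

We use the following form of the theorem of Valiant and Vazirani (1986). Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$. The restriction to 3-CNF is allowed because the standard conversion of a circuit to 3-CNF preserves the number of solutions.

Suppose that an algorithm with the stated guarantee exists, and let $\Phi$ have the unique satisfying assignment $w$. We show how to find $w$.

**The population.** Apply Theorem 4 to $\Phi$ and put $Z=65C_r^2p^2|V|$. Let $n$ be a fixed power of $Z$, large enough that the guarantee applies and

$$
100Z\le n^{\min\{\beta,\delta\}}. \tag{2}
$$

Then $n$ is polynomial in the size of $\Phi$, and we have $p\le n^\delta$ and $n\ge2p+1$.

The minority consists of $h=\lceil64C_r^2p^2\gamma n\rceil$ copies of $v/2$ for each $v\in V$. Everyone else is at the origin. Since $\gamma n\ge1$, the minority fraction satisfies

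$$
\alpha=h|V|/n\le Z\gamma\le1/100 .
$$

The population lies in the unit ball. It affinely spans $\mathbb R^p$ because $V$ contains the standard basis.

For each $v\in V$, the triplets with $x_i=x_k=0$ and $x_j=v/2$ form at least a fraction $h/(4n)$ of $\overline S$. On these triplets, $\langle M_t,\Delta\rangle=v^\top\Delta v/4$. For $\Delta\in\mathcal C_r$, Theorem 4(b) therefore gives

$$
\|\Delta\|_X^2\ge\frac h{64n}\max_{v\in V}(v^\top\Delta v)^2\ge\frac{h}{64nC_r^2p^2}\|\Delta\|_{\mathrm F}^2\ge\gamma\|\Delta\|_{\mathrm F}^2 .
$$

Hence $\gamma_r\ge\gamma$.

**The metric.** Choose a rational $\rho\in(2\theta,\frac52\theta]$, so that $\rho\le1/4$, and let $K_\star=\rho\,a(w)a(w)^\top$. By Theorem 4(a), $|\langle x_i,a(w)\rangle|\le1$ for all $i$. All squared distances thus lie in $[0,4\rho]$, and $K_\star\in\mathcal K_1$. Also $\|K_\star\|=\rho p\ge\theta$, so the guarantee applies to this instance.

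**Simulating the responses.** Draw $S$ as in the model. The squared distance from the origin to $v/2$ is $\rho b_v^2/4$, which we know. We can therefore sample the response to every triplet that has at most one minority member. We answer all other triplets with fair coins.

These other triplets form at most a fraction $3\alpha^2$ of $\overline S$, and their true log-odds have absolute value at most $4\rho$. By Lemma 3, the Kullback–Leibler divergence between the true and simulated data is at most $6\alpha^2m\rho^2$. By (2),

$$
\alpha\rho\sqrt m\le\tfrac52Zn^{-\delta}\le\tfrac1{40}.
$$

Pinsker's inequality bounds the total variation distance by $\sqrt3/40<0.05$. Computing the sampling probabilities to $O(\log n)$ bits adds at most $0.05$. The algorithm therefore succeeds on the simulated data with probability at least $0.8$.

**Recovering the assignment.** For $i\in[N]$, order the population so that $x_1=e_\emptyset/2$ and $x_2=e_{\{i\}}/2$. Then

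$$
d_{K_\star}^2(x_1,x_2)=\rho(1-w_i)^2/4\in\{0,\rho\}.
$$

Since $\rho>2\theta$, a successful run determines $w_i$. A majority vote over $O(\log(2N))$ independent simulations for each $i$ recovers $w$ with probability at least $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

### B.2 Proof of Theorem 2

We have $L(\widehat K)\le L(K_\star)$ and $\widehat K-K_\star\in\mathcal C_r$. The upper bound follows from Lemma 2 and Definition 1.

For the lower bound, let $\Delta=\Delta_+-\Delta_-$ attain $\gamma_r$, where $\Delta_+$ and $\Delta_-$ are its positive and negative parts. Put

$$
\eta=\min\{1/4,\ 1/(2\sqrt{\gamma_rm})\}.
$$

The matrices $\eta\Delta_+$ and $\eta\Delta_-$ belong to $\mathcal K_r$ and are at Frobenius distance $\eta$. By Lemma 3, the divergence between their data distributions is at most $m\eta^2\gamma_r/8\le1/32$. Their total variation distance is therefore at most $1/8$. No estimate is within distance less than $\eta/2$ of both matrices. Under one of them, the error is thus at least $\eta/2$ with probability at least $7/16$. ∎

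### B.3 Proof of Theorem 3

We work on the event of Lemma 2, on which $\|K_0-K_\star\|_X\le\varepsilon:=2500p/\sqrt m$. By Lemma 1(c),

$$
\|K_0-K_\star\|_{\mathrm F}\le\frac{\varepsilon}{\sqrt{\gamma_p}}\le\frac{\sqrt3\,\varepsilon}{\nu}\le\frac{84\varepsilon}{\gamma_1}. \tag{3}
$$

Since $\gamma_1\ge\gamma_r$, this proves (a).

For (b), write $\gamma=\gamma_{3r}$ and choose $C$ so that the hypothesis reads $\lambda\gamma\ge686\varepsilon$. Factor $K_\star=AA^\top$ with $A\in\mathbb R^{p\times r}$, and put $\eta_\ell=\|K_\ell-K_\star\|_{\mathrm F}$.

Let $\Pi$ be the orthogonal projection onto the leading eigenspace of $\Sigma^{1/2}K_0\Sigma^{1/2}$, and let $\Pi_\ell$ be the orthogonal projection onto $U_\ell$. Define

$$
H=\Sigma^{-1/2}(I-\Pi)\Sigma^{1/2}A,\qquad G_\ell=(I-\Pi_\ell)A .
$$

The smallest singular value of $\Sigma^{1/2}A$ is at least $\sqrt{\nu\lambda}$. Lemmas 4 and 1(a) give

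$$
\|\Sigma^{1/2}H\|_{\mathrm F}\le\frac{2\sqrt3\,\varepsilon}{\sqrt{\nu\lambda}},\qquad \|G_\ell\|_{\mathrm F}\le\frac{2\eta_\ell}{\sqrt\lambda}.
$$

The columns of $A-H$ lie in $U$, and those of $A-G_\ell$ lie in $U_\ell$. For $x\perp U+U_\ell$ we thus have $A^\top x=H^\top x=G_\ell^\top x$. It follows that

$$
K_\star-\tfrac12(G_\ell H^\top+HG_\ell^\top)\in\mathcal T_\ell .
$$

By Lemma 1(b), the distance from $K_\star$ to $\mathcal T_\ell$ in the norm $\|\cdot\|_X$ is at most $49\varepsilon\eta_\ell/(\lambda\sqrt\nu)$. The matrix $K_{\ell+1}$ is the orthogonal projection of $K_0$ onto $\mathcal T_\ell$ in this norm, so

$$
\|K_{\ell+1}-K_\star\|_X\le\varepsilon+\frac{49\varepsilon\eta_\ell}{\lambda\sqrt\nu}.
$$

The quadratic form of $K_{\ell+1}-K_\star$ vanishes on a subspace of codimension at most $3r$, so this matrix belongs to $\mathcal C_{3r}$. Lemma 1(c) also gives $\sqrt\nu\ge\sqrt\gamma/7$. Therefore

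$$
\eta_{\ell+1}\le\frac\varepsilon{\sqrt\gamma}+\frac{343\varepsilon}{\lambda\gamma}\eta_\ell\le\frac\varepsilon{\sqrt\gamma}+\frac{\eta_\ell}2 .
$$

By (3), $\eta_0\le\lambda$. Hence $\eta_T\le2^{-T}\lambda+2\varepsilon/\sqrt\gamma$. ∎

### B.4 Proof of Theorem 4

**Intuition.** Suppose that all the numbers $v^\top\Delta v$ are small. The construction then forces $\Delta$ to resemble the moment matrix of a signed measure of total mass zero. Low rank allows this measure only a few heavy atoms on any small set of variables. After enough variables have been added, the heavy atoms stop splitting, and each extends to a satisfying assignment. A nonzero measure of total mass zero has at least two atoms, which contradicts uniqueness.

**Proof.** Put $R=2r$ and $d=4R$, so that the coordinates are indexed by the sets of size at most $d$. We may assume that each clause has between one and three literals, on distinct variables. The indicator that a clause is violated is a product of factors $(1\pm w_i)/2$. Write it as $c(w)=\sum_Bc_Bw_B$ and identify it with its coefficient vector $c$, which satisfies $\|c\|_1=1$.

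The list $V$ has three kinds of vectors.

1. For every coordinate $A$, the vector $e_A$, with $b_v=1$.
2. For all distinct coordinates $A,B,C,D$ with $A\triangle B=C\triangle D$, the vector $e_A+e_B+e_C-e_D$, with $b_v=2$.
3. For every clause $c$ and coordinate $A$, the vectors $c+e_A$ and $c-e_A$, with $b_v=1$.

For fixed $r$, the list has polynomial length, and its vectors have norm at most $2$.

Part (a) is immediate for the first kind. For the second, the four signs $w_A,w_B,w_C,-w_D$ have product $-1$, so their sum is $\pm2$. (This is the identity behind the CHSH inequality.) For the third, $\langle c,a(w)\rangle=c(w)=0$.

For part (b), let $\Delta$ be symmetric of rank at most $R$, and put $\epsilon=\max_{v\in V}|v^\top\Delta v|$.

*Step 1: $\Delta$ is close to a moment matrix.* The first kind of vector gives $|\Delta_{A,A}|\le\epsilon$. For $A,B,C,D$ as in the second kind, both vectors $v_\pm=e_A+e_B\pm(e_C-e_D)$ belong to $V$, and

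$$
v_+^\top\Delta v_++v_-^\top\Delta v_-=2(\Delta_{A,A}+\Delta_{B,B}+\Delta_{C,C}+\Delta_{D,D})+4(\Delta_{A,B}-\Delta_{C,D}).
$$

Hence $|\Delta_{A,B}-\Delta_{C,D}|\le3\epsilon$.

Set $\psi(\emptyset)=0$. For each nonempty $F\subseteq[N]$ with $|F|\le2d$, choose coordinates $A,B$ with $A\triangle B=F$ and set $\psi(F)=\Delta_{A,B}$. Two different unordered pairs with the same nonempty symmetric difference consist of four distinct sets. Therefore

$$
|\Delta_{A,B}-\psi(A\triangle B)|\le3\epsilon\qquad\text{for all coordinates }A,B. \tag{4}
$$

Let $\Psi$ be the linear functional on functions of degree at most $2d$ on $\{\pm1\}^N$ defined by $\Psi[w_F]=\psi(F)$. Polarizing the third kind of vector gives $|c^\top\Delta e_A|\le\epsilon/2$. By (4) and $\|c\|_1=1$,

$$
|\Psi[c(w)w_A]|\le4\epsilon\qquad\text{for every clause }c\text{ and coordinate }A. \tag{5}
$$

*Step 2: Local signed measures.* For $U\subseteq[N]$ with $|U|\le d$ and $z\in\{\pm1\}^U$, define

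$$
\mu_U(z)=\Psi\big[\mathbf 1\{w|_U=z\}\big]=2^{-|U|}\sum_{A\subseteq U}z_A\psi(A).
$$

These numbers have three properties.

(i) If $U\subseteq U'$ and $|U'|\le d$, then $\mu_U(z)$ is the sum of $\mu_{U'}$ over the extensions of $z$. This follows from linearity.

(ii) At most $R$ assignments $z$ have $|\mu_U(z)|>3\epsilon$. Indeed, the matrix $(\psi(A\triangle B))_{A,B\subseteq U}$ has orthogonal eigenvectors $(z_A)_{A\subseteq U}$ with eigenvalues $2^{|U|}\mu_U(z)$. By (4), it is within $3\epsilon\,2^{|U|}$ in operator norm of a submatrix of $\Delta$. That submatrix has rank at most $R$, so at most $R$ singular values exceed $3\epsilon\,2^{|U|}$.

(iii) If $U$ contains the variables of a clause and $z$ violates it, then $|\mu_U(z)|\le4\epsilon$. In this case $\mathbf 1\{w|_U=z\}=2^{-|U|}\sum_{A\subseteq U}z_A\,c(w)w_A$, and (5) applies.

*Step 3: Low-degree moments are small.* We claim that

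$$
|\psi(F)|\le2^{4R}\epsilon\qquad\text{whenever }|F|\le R. \tag{6}
$$

Suppose that $F$ violates this bound. For $0\le j\le R-1$, define the thresholds

$$
\tau_j=8^{-j}\,2^{-R-1}|\psi(F)| .
$$

They all exceed $4\epsilon$. Let $k_j$ be the largest number of assignments $z$ with $|\mu_U(z)|\ge\tau_j$, where the maximum is over all $U$ with $|U|\le R+3j$. These sets have size at most $d$.

We have $\sum_z\mu_F(z)=\psi(\emptyset)=0$ and $\sum_zz_F\mu_F(z)=\psi(F)$. The positive and negative parts of $\mu_F$ therefore each have mass at least $|\psi(F)|/2$. Each part has an entry of size at least $\tau_0$, so $k_0\ge2$. Together with (ii), this gives

$$
2\le k_0\le k_1\le\dots\le k_{R-1}\le R .
$$

Hence $k_j=k_{j+1}$ for some $j\le R-2$. Fix a set $U$ attaining $k_j$, and call $z\in\{\pm1\}^U$ *heavy* if $|\mu_U(z)|\ge\tau_j$.

Let $W$ be any set of at most three variables. By (i), every heavy $z$ has an extension $z'$ to $U\cup W$ with $|\mu_{U\cup W}(z')|\ge\tau_j/8=\tau_{j+1}$. Different heavy assignments have different extensions, and at most $k_{j+1}=k_j$ assignments on $U\cup W$ reach this threshold. So each heavy $z$ has exactly one such extension, which we denote by $z^W$.

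Fix a heavy $z$. Extend it to $w\in\{\pm1\}^N$ by choosing, for each $i\notin U$, a sign $w_i$ with

$$
|\mu_{U\cup\{i\}}(z,w_i)|\ge\tau_j/2 .
$$

If $i\in W\setminus U$, the assignment $(z,w_i)$ has at most four extensions to $U\cup W$. One of them reaches the threshold $\tau_j/8$, and by uniqueness it is $z^W$. This holds for every $i\in W\setminus U$, so $z^W=w|_{U\cup W}$.

Now let $W$ be the set of variables of a clause. Since $|\mu_{U\cup W}(z^W)|\ge\tau_{j+1}>4\epsilon$, property (iii) shows that $w$ satisfies the clause. Thus $w$ satisfies $\Phi$. There are at least two heavy assignments, so $\Phi$ has at least two satisfying assignments. This contradiction proves (6).

*Step 4: All moments are small.* Let $\omega_\ell=3\epsilon+\max_{|F|\le\ell}|\psi(F)|$. Consider a set $F$ of size $\ell$, where $R<\ell\le2d$. Since $\binom{\ell}{\lfloor\ell/2\rfloor}\ge\ell\ge R+1$, we can choose distinct subsets $A_0,\dots,A_R$ of $F$ of size $\lfloor\ell/2\rfloor$.

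Take the submatrix of $\Delta$ with rows $A_i$ and columns $F\setminus A_j$. By (4), its $(i,j)$ entry is within $3\epsilon$ of $\psi(F\setminus(A_i\triangle A_j))$. Its diagonal entries therefore have absolute value at least $|\psi(F)|-3\epsilon$, and its other entries have absolute value at most $\omega_{\ell-1}$.

This submatrix has order $R+1$, so it is singular and cannot be strictly diagonally dominant. Thus $|\psi(F)|-3\epsilon\le R\omega_{\ell-1}$, which gives $\omega_\ell\le(R+2)\omega_{\ell-1}$. By (4) and (6),

$$
\|\Delta\|_{\max}\le\omega_{2d}\le(R+2)^{2d}(2^{4R}+3)\,\epsilon .
$$

The coefficient of $\epsilon$ depends only on $r$, and we take it as $C_r$. ∎

### B.5 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 4 with $r=1$ to a formula with a unique solution $w$. Part (b) gives the stability inequality, since $zz^\top-z'z'^\top$ has rank at most two. Part (a) supplies the magnitudes for the signal $a(w)$. Recovering $\pm a(w)$ reveals $w$, because $a(w)_\emptyset=1$. The theorem of Valiant and Vazirani completes the proof.

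For Corollary 2, start from any formula $\Phi_0(w)$ and add a variable $w_0$. Consider the circuit that accepts when $w_0=1$ and $\Phi_0(w)$ holds, and also when all variables equal $-1$. Convert it to a 3-CNF formula $\Phi$ with the same number of solutions. This number is one more than the number of solutions of $\Phi_0$. Build the population of Appendix B.1 from $\Phi$, with $\beta=1$ and with a positive rational $\delta'\le\delta/2$ in place of $\delta$. This construction is deterministic.

If $\Phi_0$ is unsatisfiable, then $\gamma_r\ge1/n$, as shown there. Otherwise $\Phi$ has two solutions $w\ne w'$. The matrix $\Delta=a(w)a(w)^\top-a(w')a(w')^\top$ is then a nonzero element of $\mathcal C_1$, and $v^\top\Delta v=0$ for all $v\in V$. Hence $\langle M_t,\Delta\rangle=0$ unless $t$ has at least two minority members. Since $\|M_t\|_{\mathrm F}\le8$, inequality (2) gives

$$
\gamma_r\le192\alpha^2\le192Z^2/n^2\le n^{-2+\delta}.\qquad∎
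$$

### B.6 Proof of Theorem 5

The differences $x-x'$ with $x\in P$ and $x'\in P\cup Q$ span $\mathbb R^p$, and each occurs for a fraction $\gtrsim\alpha$ of all pairs. Since $\Sigma=\frac1{2n^2}\sum_{i,j}(x_i-x_j)(x_i-x_j)^\top$, we get $\nu\gtrsim\alpha$. The variance of any $v$-coordinate is at most $\alpha$, so $\nu\le\alpha$. Lemma 1(c) now gives $\alpha^2\lesssim\gamma_r\lesssim\alpha$.

Suppose that $B$ exists, and take $\Delta=0\oplus B$. Then $\langle M_t,\Delta\rangle=0$ unless $t$ has at least two minority members. Hence $\gamma_r\lesssim\alpha^2$.

Suppose that no such $B$ exists, and define

$$
f(\Delta)=\sum_{x\in P}\ \sum_{x'\in P\cup Q}\big((x-x')^\top\Delta(x-x')\big)^2 .
$$

Counting the triplets with $x_i=x_k=x$ and $x_j=x'\ne x$ gives $\|\Delta\|_X^2\gtrsim\alpha f(\Delta)$. By compactness, it remains to show that $f$ has no nonzero root in $\mathcal C_r$.

Let $\Delta\in\mathcal C_r$ satisfy $f(\Delta)=0$. Polarization over the majority types gives $\Delta_{uu}=0$. For each $(u',v)\in Q$ we then have

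$$
2(u'-u)^\top\Delta_{uv}v+v^\top\Delta_{vv}v=0
$$

for all $u$ in an affinely spanning set. Hence $\Delta_{uv}v=0$ and $v^\top\Delta_{vv}v=0$. The vectors $v$ span $\mathbb R^q$, so $\Delta_{uv}=0$. Then $\Delta_{vv}\in\mathcal C_r$, and our assumption forces $\Delta_{vv}=0$. ∎

## C Key Lemmas

**Lemma 1.** *Every population satisfies the following.*

*(a) For symmetric $\Delta$, we have $\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_{\mathrm F}^2\le3\|\Delta\|_X^2$. In particular, $\|\cdot\|_X$ is a norm.*

*(b) For $G,H\in\mathbb R^{p\times r}$, we have $\|\frac12(GH^\top+HG^\top)\|_X^2\le48\|G\|^2\|\Sigma^{1/2}H\|_{\mathrm F}^2$.*

*(c) We have $\nu^2/3\le\gamma_p\le\gamma_1\le\min\{48\nu,\ 24n\nu^2\}$.*

*Proof.* For symmetric $\Delta$, let $D_{ij}=(x_i-x_j)^\top\Delta(x_i-x_j)$, so that $\langle M_t,\Delta\rangle=D_{ij}-D_{ik}$.

(a) Let $c_i$ be the mean of $D_{ij}$ over $j\ne i$, and let $\bar c$ be the mean of the $c_i$. Put $E_{ij}=D_{ij}-c_i$ for $j\ne i$, and $E_{ii}=0$. Then

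$$
\sum_{t\in\overline S}(D_{ij}-D_{ik})^2=2(n-1)\|E\|_{\mathrm F}^2,\qquad\text{so}\qquad\|E\|_{\mathrm F}^2\le\frac{n^2}2\|\Delta\|_X^2 .
$$

Since $D$ is symmetric, $c_i-c_j=E_{ji}-E_{ij}$. Hence

$$
\sum_i(c_i-\bar c)^2=\frac1{2n}\|E-E^\top\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2 .
$$

Let $J=I-\mathbf 1\mathbf 1^\top/n$, and let $Y$ have rows $(x_i-\bar x)^\top$. We have $JDJ=-2Y\Delta Y^\top$ and $D=c\mathbf 1^\top-\operatorname{diag}(c)+E$. Therefore

$$
2Y\Delta Y^\top=\bar cJ+E',\qquad E'=J\big(\operatorname{diag}(c-\bar c\mathbf 1)-E\big)J,\qquad\|E'\|_{\mathrm F}\le2\|E\|_{\mathrm F}.
$$

The matrix $Y\Delta Y^\top$ has rank at most $p$, while $J$ has $n-1$ unit eigenvalues. The Eckart–Young theorem gives $\bar c^2(n-1-p)\le\|E'\|_{\mathrm F}^2$. Since $n\ge2p+1$, it follows that $\|\bar cJ\|_{\mathrm F}\le\sqrt2\|E'\|_{\mathrm F}$. Thus

$$
n\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_{\mathrm F}=\|Y\Delta Y^\top\|_{\mathrm F}\le(1+\sqrt2)\|E\|_{\mathrm F}\le\sqrt3\,n\|\Delta\|_X .
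$$

(b) Write $\operatorname{avg}$ for the mean over ordered pairs $i\ne j$. We always have

$$
\|\Delta\|_X^2\le4\operatorname{avg}D_{ij}^2,\qquad\operatorname{avg}\,(x_i-x_j)(x_i-x_j)^\top=\frac{2n}{n-1}\Sigma\preceq3\Sigma. \tag{7}
$$

For $\Delta=\frac12(GH^\top+HG^\top)$, the Cauchy–Schwarz inequality gives $D_{ij}^2\le4\|G\|^2\|H^\top(x_i-x_j)\|^2$. The claim follows from (7).

(c) The lower bound follows from (a). Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\nu$, and take $\Delta=uu^\top\in\mathcal C_1$. Part (b) gives $\gamma_1\le48\nu$. Moreover, $\sum_i\langle u,x_i-\bar x\rangle^2=n\nu$, so $0\le D_{ij}\le2n\nu$. By (7), $\gamma_1\le4\cdot2n\nu\cdot3\nu$. ∎

**Lemma 2.** *Let $K_\star\in\mathcal P$ and $\varepsilon=2500p/\sqrt m$. With probability at least $0.99$, every $K\in\mathcal P$ with $L(K)\le L(K_\star)+1$ satisfies $\|K-K_\star\|_X\le\varepsilon$.*

*Proof.* We use a standard localization argument. Let

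$$
g(\Delta)=L(K_\star+\Delta)-L(K_\star),\qquad W=\sup_{\|\Delta\|_X\le\varepsilon}\big(\mathbb Eg(\Delta)-g(\Delta)\big)\ge0 .
$$

Let $\xi_t$ be the indicator of $t\in S$. The function $g$ is a sum of independent terms indexed by $\overline S$. The term for $t$ is a 1-Lipschitz function of $\xi_t\langle M_t,\Delta\rangle$ that vanishes at zero.

Let $\sigma_t$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, proof of Theorem 4.12) states that

$$
\mathbb E\sup_{z\in\mathcal Z}\sum_t\sigma_tf_t(z_t)\le\mathbb E\sup_{z\in\mathcal Z}\sum_t\sigma_tz_t
$$

for every bounded set $\mathcal Z$ and all 1-Lipschitz functions $f_t$ with $f_t(0)=0$. Let $(\Delta_\ell)$ be a basis of the symmetric matrices that is orthonormal for $\|\cdot\|_X$. It has at most $p^2$ elements. Symmetrization, contraction and the Cauchy–Schwarz inequality give

$$
\mathbb EW\le2\,\mathbb E\sup_{\|\Delta\|_X\le\varepsilon}\sum_t\sigma_t\xi_t\langle M_t,\Delta\rangle\le2\varepsilon\Big(\sum_\ell\sum_ts\langle M_t,\Delta_\ell\rangle^2\Big)^{1/2}\le2\varepsilon p\sqrt m .
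$$

Suppose that some $K$ violates the conclusion. By convexity, the segment from $K_\star$ to $K$ contains a point $K_\star+\Delta\in\mathcal P$ with $\|\Delta\|_X=\varepsilon$ and $g(\Delta)\le1$. All log-odds for matrices in $\mathcal P$ lie in $[-1,1]$, so Lemma 3 gives $\mathbb Eg(\Delta)\ge m\varepsilon^2/12$. Hence $W\ge m\varepsilon^2/12-1$. By Markov's inequality, this has probability at most

$$
\frac{5000p^2}{2500^2p^2/12-1}<0.01.\qquad∎
$$

## D Technical Lemmas

**Lemma 3.** *The Kullback–Leibler divergence between binary distributions with log-odds $z$ and $z'$ is at most $(z-z')^2/8$. If $z,z'\in[-1,1]$, it is at least $(z-z')^2/12$.*

*Proof.* The divergence equals $f(z')-f(z)-f'(z)(z'-z)$ for $f(z)=\log(1+e^z)$. We have $f''\le1/4$ everywhere and $f''\ge1/6$ on $[-1,1]$. ∎

**Lemma 4.** *Let $A\in\mathbb R^{p\times r}$ satisfy $A^\top A\succeq\lambda I$ with $\lambda>0$. Let $\Pi$ be the orthogonal projection onto the leading eigenspace of a symmetric matrix $K$. Then*

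$$
\|(I-\Pi)A\|_{\mathrm F}\le\frac{2\|K-AA^\top\|_{\mathrm F}}{\sqrt\lambda}.
$$

*Proof.* The matrix $\Pi K$ is a best approximation to $K$ of rank at most $r$, so $\|(I-\Pi)K\|_{\mathrm F}\le\|K-AA^\top\|_{\mathrm F}$. Therefore

$$
\sqrt\lambda\,\|(I-\Pi)A\|_{\mathrm F}\le\|(I-\Pi)AA^\top\|_{\mathrm F}\le2\|K-AA^\top\|_{\mathrm F}.\qquad∎
$$
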